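# Cyclic Causal Models: When Two Sample Orderings Give the Same Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Markov chain equilibrium semantics, a cyclic causal network defines a distribution only after a sample ordering has been chosen. We ask which pairs of orderings give the same answer to a query, whatever the causal mechanisms are. For variables with at least three values, we give a necessary and sufficient graphical condition that covers every network and query and can be tested in polynomial time. Three cannot be replaced by two. For strongly connected networks we prove an all-or-nothing law. Either two orderings always give every variable the same marginal, or there are Boolean noisy-OR mechanisms under which, with probability arbitrarily close to 1, one ordering makes all variables true and the other makes them all false. We also count the distinct answers in symmetric networks and characterize the queries that no ordering can affect.

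**Keywords:** causality, sample ordering, equilibrium

## 1. Introduction

In this paper we determine how much of a sample ordering is visible in the equilibrium of a cyclic causal model.

Building on Strotz and Wold (1960), Poole and Crowley (n.d., 2013) interpret a cyclic causal network as a Markov chain. The variables are resampled from their mechanisms in a fixed order, and queries are answered in the equilibrium. They show by example that the answer can depend on the order. A modeller must therefore supply one of $n!$ orderings, and would like to know which features of that choice matter.

As a running example, take four traders. Ali watches Hana, Bea watches Ali, Yuri watches Hana, and Hana watches both Bea and Yuri. Once a day, in a fixed order, each decides whether to sell. A trader sells on noticing that the latest decision of a watched trader was to sell, but overlooks each such decision with a small probability $\eta$. A trader also sells unprompted with probability $\eta^{5/2}$. If the order is Hana, Ali, Bea, Yuri, then on almost every day nobody sells. If Ali and Bea exchange places, then on almost every day everybody sells. Yet moving Yuri to any other place has no effect on how often anyone sells, and this remains true for all other mechanisms.

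What separates the changes of ordering that can matter from those that cannot? Call the number of backward steps on a walk its lag. We show that a query depends on the ordering only through which walks with common endpoints have equal lags. With three or more values per variable, it depends on all of this information (Proposition 2).

A second question is how large the effect can be. With large domains, inequivalent orderings can be given arbitrary, unrelated answers (Proposition 4). In a strongly connected network, any change of ordering that can affect a marginal at all can reverse the whole network, as it does for the traders (Proposition 6).

## 2. Modelling Sample Orderings with Lags

A **causal network** is a finite irreflexive directed graph $G=(V,E)$. Each node $v$ carries a variable $X_v$ with a finite domain of size at least two, and a **mechanism** giving the distribution of $X_v$ for each assignment to its parents. Mechanisms are **non-extreme**, meaning that all their probabilities are positive. A mechanism may ignore a parent. All walks, paths and cycles are directed. Paths and cycles do not repeat nodes, and walks and paths may have length zero.

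A **sample ordering** $\sigma$ is a total order on $V$. The **lag** $d_\sigma(u\to v)$ of an arc is 1 if $u$ comes after $v$, and 0 otherwise. The lag of a walk is the sum of the lags of its arcs. Every cycle has positive lag, and a cycle with two arcs has lag 1.

The **unrolled network** has nodes $v^t$ for $t\in\mathbb Z$, and an arc $u^{t-d_\sigma(u\to v)}\to v^t$ for each arc $u\to v$ and each $t$. Sampling each $X_v^t$ from its mechanism defines a Markov chain with positive transition probabilities. We write $P_\sigma$ for its unique equilibrium, and always take the chain to be stationary.

A **query** is a nonempty set $Q\subseteq V$. For fixed domains, two orderings $\sigma$ and $\tau$ **agree on** $Q$ if
$$P_\sigma(X_Q)=P_\tau(X_Q)$$
for all mechanisms. Interventions need no separate treatment: an intervened variable is a constant, and can be deleted from the graph.

The **query graph** $G_Q$ is the subgraph induced by $Q$ and its ancestors, together with a new node $r$ that receives an arc of lag 0 from each member of $Q$. One can think of $r$ as an observer who is always sampled last. A **parallel pair** is an ordered pair of walks in $G_Q$ with the same start and the same end. It is **balanced** under $\sigma$ if the two walks have equal lag.

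We call $\sigma$ and $\tau$ **$Q$-equivalent** if they balance the same parallel pairs. It suffices to check pairs that end at $r$, since both walks of any pair can be extended to $r$ along a common path.

## 3. Two Simple Examples

Two familiar operations preserve the lag of every cycle. One moves the first variable to the end of the ordering. The other exchanges consecutive variables that are not joined by an arc. These operations do not account for all agreement between orderings.

**Example 1.** Take two triangles $H\to A\to B\to H$ and $H\to A'\to B'\to H$. Under $H<A<B<A'<B'$ both have lag 1, and the successive values of $H$ form a Markov chain. Under $H<B<A<B'<A'$ both have lag 2, and the values of $H$ at even times form the same Markov chain. The orderings therefore agree on $\{H\}$, although their cycle lags differ.

Boolean variables allow agreement of a different kind.

**Example 2.** Take $H\leftrightarrow Y$, $H\to A$ and $H\to B$, with $Q=\{A,B\}$. Let $\sigma$ be $B<H<Y<A$ and let $\tau$ be $A<H<Y<B$. The walks
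$$H\to Y\to H\to A\to r \qquad\text{and}\qquad H\to B\to r$$
have lags $1,1$ under $\sigma$ and $2,0$ under $\tau$, so the orderings are not $Q$-equivalent.

Under $\sigma$, $A^0$ reads $H^0$ and $B^0$ reads $H^{-1}$. Under $\tau$ these roles are exchanged. If $H$ is Boolean, stationarity makes changes from false to true as frequent as changes from true to false. The pair $(H^{-1},H^0)$ is then exchangeable, so the orderings agree on $Q$.

Adding a common child of $A$ and $B$, sampled last, gives the same phenomenon for a single query variable.

The phenomenon also occurs for a pair of variables in a strongly connected network. Add paths $A\to A'\to H$ and $B\to B'\to H$, and use
$$B<H<Y<B'<A'<A \qquad\text{and}\qquad A<H<Y<A'<B'<B.$$
Both triangles have lag 2 under both orderings, so $H$ follows the same second-order chain. Neither $A^0$ nor $B^0$ is an ancestor of $H^0$ or of the other, so the argument above still applies.

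## 4. Equivalent Sample Orderings

In this section we show that agreement and equivalence coincide once every variable has three values.

### 4.1. Equivalence Implies Agreement

**Proposition 1.** *For any domains, $Q$-equivalent orderings agree on $Q$.*

*Proof.* The ancestors of $r^0$ in the unrolled query graph are the nodes $u^{-d_\sigma(w)}$, where $w$ is a walk from $u$ to $r$. By equivalence,
$$u^{-d_\sigma(w)}\longmapsto u^{-d_\tau(w)}$$
is a well-defined bijection between the ancestors under $\sigma$ and those under $\tau$. It fixes $q^0$ for $q\in Q$, preserves variable names, and maps parents to parents.

We construct the equilibrium by coupling from the past (Propp and Wilson, 1996). Write each mechanism as a function of the parents and an independent uniform noise variable $N_v^t$. As mechanisms are non-extreme, for some $\epsilon>0$ we can arrange that this function returns a fixed value whenever $N_v^t<\epsilon$. Call such a node a reset.

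Evaluate a node recursively, stopping at resets and otherwise evaluating its parents first. Almost surely there are arbitrarily early times at which all nodes are resets, so the recursion terminates. It defines a stationary process that follows the mechanisms, which must be the equilibrium process. The bijection carries the recursion for $X_Q^0$ under $\sigma$, with its independent noise, to the recursion under $\tau$. □

### 4.2. Agreement Implies Equivalence

The converse is harder because all copies of a variable share one mechanism, and only $X_Q$ at a single time is observed. We handle this with weak linear mechanisms, probed by one nonlinear term.

**Lemma 1.** *Suppose that $\sigma$ and $\tau$ agree on $Q$, and let $(w,w')$ be a parallel pair balanced under $\sigma$.*

*(a) Some parallel pair with the same endpoints is balanced under $\tau$ and uses each arc the same total number of times as $(w,w')$.*

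*(b) If every domain has at least three values, then $(w,w')$ itself is balanced under $\tau$.*

*Proof.* Put $k=2$ for (a) and $k=3$ for (b). We work in $G_Q$ and give $r$ a domain of size $k$.

Split each domain into $k$ nonempty blocks, labelled by the $k$th roots of unity. Let $S_v$ be the label of the block containing $X_v$. Suppose $|m|<1/2$, with $m$ real if $k=2$. Choose block $\zeta$ with probability
$$\frac{1+(k-1)\operatorname{Re}(m\bar\zeta)}{k},$$
and then a uniform value in that block. This distribution is non-extreme and gives $S_v$ the mean $m$.

Give each arc a weight $x_{uv}$, real if $k=2$ and complex if $k=3$, with $\sum_u|x_{uv}|<1/4$ for all $v$. Use the mechanisms whose conditional means are
$$m_v=\sum_{u\to v}x_{uv}S_u.$$
Write $x^w$ for the product of the weights along a walk $w$, and put $s_v=1-\mathbb E|m_v|^2$.

*Step 1: $s_v$ is the same under both orderings.* For $v=r$ this holds because $m_r$ is a function of $X_Q$. For $b\ne r$, change the conditional mean at $b$ to $m_b+\epsilon|m_b|^2$, with $\epsilon$ small and real. By stationarity, the means in the changed model satisfy
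$$\mathbb E_\epsilon S_v=\sum_{u\to v}x_{uv}\,\mathbb E_\epsilon S_u+\epsilon\,\mathbf 1_{v=b}\,\mathbb E_\epsilon|m_b|^2.$$
Iterating gives
$$\mathbb E_\epsilon S_q=\epsilon\,\mathbb E_\epsilon|m_b|^2\sum_{z:\,b\to q}x^z,\tag{1}$$
where the sum is over walks. Choose $q\in Q$ reachable from $b$. The sum does not involve the ordering. It is a nonzero power series, so it is nonzero for a dense set of $x$. The left side of (1) is the same under $\sigma$ and $\tau$. Dividing and letting $\epsilon\to0$ proves the claim on that dense set, and continuity of the equilibrium extends it to all $x$.

*Step 2: a variance identity.* Return to the unchanged mechanisms. The variables $\xi_v^t=S_v^t-m_v^t$ are martingale differences in the order of sampling. They are therefore orthogonal, and $\mathbb E|\xi_v^t|^2=s_v$. Repeated substitution gives the absolutely convergent expansion
$$S_v^0=\sum_u\sum_{z:\,u\to v}x^z\,\xi_u^{-d_\sigma(z)}.$$
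Define
$$\Phi^\sigma_{uv}=\sum_{\substack{z,z':\,u\to v\\ d_\sigma(z)=d_\sigma(z')}}x^z\,\bar x^{z'}.$$
Since $|S_v^0|=1$, orthogonality gives $1=\sum_u\Phi^\sigma_{uv}s_u$. By Step 1,
$$\sum_u\left(\Phi^\sigma_{uv}-\Phi^\tau_{uv}\right)s_u=0.\tag{2}$$

*Step 3: comparing coefficients.* Regard these as power series in $x$ if $k=2$, and in $x$ and $\bar x$ if $k=3$. In either case the values of a series on an open set determine its coefficients.

Fix $v$. Suppose some difference in (2) is nonzero, and let $j$ be the least degree occurring in any of the differences. As $s_u=1+O(|x|^2)$, their parts of degree $j$ sum to zero. But a monomial of $\Phi_{uv}$ determines $u$: it is the node at which the arcs of the monomial have positive net outflow, or $v$ if there is no such node. Terms with different $u$ therefore cannot cancel, a contradiction. Hence $\Phi^\sigma_{uv}=\Phi^\tau_{uv}$ for all $u$ and $v$.

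The coefficients count balanced pairs, so the monomial of $(w,w')$ also arises from a pair $(z,z')$ balanced under $\tau$. For $k=2$ this is (a). For $k=3$ the monomial $x^w\bar x^{w'}$ records the arcs of the two walks separately. Thus $d_\tau(w)=d_\tau(z)=d_\tau(z')=d_\tau(w')$, which is (b). □

**Proposition 2.** *Fix any graph, any query $Q$, and any domains with at least three values each. Two orderings agree on $Q$ if and only if they are $Q$-equivalent. Moreover, for Lebesgue-almost every choice of mechanisms, different equivalence classes give different distributions of $X_Q$.*

*Proof.* The first claim follows from Proposition 1 and from Lemma 1(b), applied in both directions. Equilibrium probabilities are rational functions of the mechanism probabilities. For each of the finitely many inequivalent pairs of orderings, some entry of $P_\sigma(X_Q)-P_\tau(X_Q)$ is a nonzero rational function, and so vanishes only on a null set. □

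Example 2 shows that a single Boolean variable can make Proposition 2 fail.

### 4.3. Testing Equivalence

Although a cyclic query graph has infinitely many parallel pairs, they can be checked together.

**Proposition 3.** *$Q$-equivalence can be decided in time polynomial in the size of $G$.*

*Proof.* Take a reversed copy and a forward copy of $G_Q$, and add an arc from each node of the first copy to its counterpart in the second. Parallel pairs ending at $r$ correspond to walks from the first copy of $r$ to the second. For each ordering, weight reversed arcs by their lags, forward arcs by minus their lags, and connecting arcs by zero. By symmetry, it suffices to decide whether every such walk of $\sigma$-weight zero has $\tau$-weight zero.

The walks of $\sigma$-weight zero from $a$ to $b$ are generated by a nonterminal $N_{ab}$ of a context-free grammar of polynomial size. Its rules say that such a walk is one of the following:

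- empty, or a single arc of weight zero;
- a concatenation of two walks of weight zero;
- a walk of weight zero enclosed by two arcs of opposite nonzero weights.

Delete the nonterminals and rules that occur in no complete derivation from the start symbol. If all generated walks have $\tau$-weight zero, then each remaining nonterminal generates walks of just one $\tau$-weight, since these can be substituted for one another. So the property holds exactly when numbers can be assigned to the nonterminals that respect $\tau$-weight in every rule and give zero to the start symbol. This is a linear system of polynomial size. □

### 4.4. There Are No Other Constraints

One might expect the answers of different classes to be related, for instance by inequalities. With unrestricted domains they are not.

**Proposition 4.** *Assign a number $p_i\in(0,1)$ to each $Q$-equivalence class $i$. There are finite domains and mechanisms, with the observer $r$ Boolean, such that $P_\sigma(X_r=1)=p_i$ for every class $i$ and every $\sigma$ in that class.*

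*Proof.* Choose $L$ so that any two inequivalent orderings differ on a parallel pair ending at $r$ whose walks have length at most $L$. For $v\ne r$, let $X_v$ be a table with one label in $\{1,\dots,N\}$ for each walk of length at most $L$ ending at $v$. The mechanism draws the label of the empty walk uniformly. For a walk consisting of $w$ followed by $u\to v$, it copies the label that $u$ holds for $w$.

This chain forgets its initial state after $L+1$ sweeps, so it has a unique equilibrium. At time 0, the label of a walk $w$ from $u$ is the one drawn at $u^{-d_\sigma(w)}$. Two walks from $u$ thus have equal labels with probability 1 if their lags are equal, and with probability $1/N$ otherwise. Hence some function $D(X_Q)$ returns the class of the ordering with probability tending to 1 as $N\to\infty$.

Mix each mechanism with a little uniform noise to make it non-extreme. The equilibrium changes arbitrarily little, because the original one was unique. By Proposition 1, the matrix $A_{ij}=P_\sigma(D=j)$, for $\sigma$ in class $i$, is well defined. We can make it so close to the identity that all entries of $y=A^{-1}p$ lie in $(0,1)$. Let $X_r$ be true with probability $y_{D(X_Q)}$. □

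## 5. Analysis of Strongly Connected Networks

In this section $G$ is strongly connected and has at least two nodes. Let $g_\sigma$ be the greatest common divisor of the lags of its cycles. The **profile** of $\sigma$ is the function
$$\ell_\sigma(C)=d_\sigma(C)/g_\sigma$$
on cycles $C$. Two orderings have the same profile exactly when their cycle lags are proportional. We show that Boolean variables suffice to detect the profile, and that feedback amplifies every difference.

### 5.1. A Threshold for Noisy-OR Mechanisms

Fix a **cost** $c_e>0$ for each arc, and a number $\lambda>0$. For $0<\eta<1$, consider the **noisy-OR** mechanisms
$$P(X_v=0\mid\text{parents})=(1-\eta^\lambda)\prod_{u\to v:\ X_u=1}\eta^{c_{uv}}.\tag{3}$$
Define
$$M_\sigma=\max\Big\{\sum_C\ell_\sigma(C)\,y_C:\ y\ge0,\ \sum_{C\ni e}y_C\le c_e\text{ for every arc }e\Big\}.\tag{4}$$
Nonnegative circulations are nonnegative combinations of cycles. So $g_\sigma M_\sigma$ is the maximum of $\sum_e d_\sigma(e)f_e$ over circulations with $0\le f\le c$. Linear programming duality, with total unimodularity of the incidence matrix, gives
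$$g_\sigma M_\sigma=\min_{\psi\in\mathbb Z^V}\sum_{u\to v}c_{uv}\big(d_\sigma(u\to v)+\psi(u)-\psi(v)\big)_+,\tag{5}$$
where $a_+=\max(a,0)$.

**Proposition 5.** *Under the mechanisms (3), for every node $q$,*
$$\lim_{\eta\to0}P_\sigma(X_q=1)=\begin{cases}1&\text{if }\lambda<M_\sigma,\\0&\text{if }\lambda>M_\sigma.\end{cases}$$

*Proof.* We drop the subscript $\sigma$. Implied constants do not depend on $\eta$.

In the unrolled network, independently declare each copy of an arc $e$ closed with probability $\eta^{c_e}$, and open otherwise. Let each node fire independently with probability $\eta^\lambda$. Set a node to 1 if an open path leads to it from a node that fires. This process is stationary and follows (3), so it is the equilibrium process. If $K$ is the set of nodes with an open path to $q^0$, then
$$P(X_q=0)=\mathbb E\,(1-\eta^\lambda)^{|K|}.\tag{6}$$

Let $W$ be the set of nodes $v^t$ with $t+d(z)\equiv0\pmod g$, where $z$ is a walk from $v$ to $q$. The choice of $z$ does not matter, as closed walks have lags divisible by $g$. The $g$ time translates of $W$ partition the nodes, no arc joins different translates, and $K\subseteq W$.

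The lags of closed walks at $q$ are closed under addition and have greatest common divisor $g$. They therefore include all large multiples of $g$. Routing walks through $q$, we obtain an integer $R$ such that
$$\text{if }u^s,v^t\in W\text{ and }t-s\ge R,\text{ there is a path from }u^s\text{ to }v^t.\tag{7}$$

*Part I: $\lambda>M$.* Take $\psi$ optimal in (5), and let $U=\{v^t:t\ge\psi(v)\}$. The number of copies of $u\to v$ entering $U$ is $(d(u\to v)+\psi(u)-\psi(v))_+$. The entering arcs thus have total cost $gM$, and those in some translate of $W$ have cost at most $M$. After subtracting a constant from $\psi$, we may assume that this translate is $W$ and that $q^0\in U$. Let $F$ be the finite set of entering arcs in $W$.

Let $J$ be a large fixed multiple of $g$, and shift $F$ back in time by $jJ$, for $j=0,1,\dots$. These sets are disjoint. Each is entirely closed with probability at least $\eta^M$, independently of the others. If the $j$th is closed, then $K$ lies in the corresponding shift of $U$. As $K$ contains no positive times, $|K|=O(j+1)$. Hence $\mathbb E|K|=O(\eta^{-M})$, and (6) gives
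$$P(X_q=1)\le\eta^\lambda\,\mathbb E|K|\to0.$$

*Part II: $\lambda<M$.* The copies of the arcs of a cycle $C$ form $d(C)$ disjoint, doubly infinite paths, which we call lanes. Exactly $\ell(C)$ of them lie in $W$. Since arc lags are 0 or 1, each lane visits every time.

Suppose a finite set $F$ of arcs meets every lane in $W$. Then, for each $C$, it contains at least $\ell(C)$ copies of arcs of $C$. With $y$ optimal in (4), its cost is at least $\sum_C y_C\ell(C)=M$. Therefore
$$\text{every set of arcs of cost less than }M\text{ misses some lane in }W.\tag{8}$$

Divide the nonpositive times into blocks $[a_i,b_i]$, where $b_i=-i(R+1)$ and $a_i=b_i-R$, for $i\ge0$. An arc belongs to the block containing the time of its head. A block is clean if all its arcs are open.

Put $h=\lceil M/\min_e c_e\rceil$. A run of $h$ consecutive blocks is bad if its closed arcs have total cost at least $M$. A run has a bounded number of arcs, so it is bad with probability $O(\eta^M)$. A run that is not bad has fewer than $h$ closed arcs, and so contains a clean block.

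Choose $\lambda<\lambda'<M$ and put $n=\lceil\eta^{-\lambda'}\rceil$. With probability $1-o(1)$, block 0 is clean and none of the runs starting at blocks $1,\dots,n$ is bad. Assume this event. Say that a clean block $i$ is reached if $K$ contains every node of $W$ at time $a_i$. Block 0 is reached, by (7).

Suppose block $i<n$ is reached. The run $i+1,\dots,i+h$ contains a clean block $j$. By (8), some lane in $W$ avoids every closed arc of this run. As block $i$ is clean, this lane is open from a node at time $b_j$ to a node at time $a_i$. The latter node is in $K$, so the former is too. By (7) and the cleanness of block $j$, that block is reached.

By induction, some block with index at least $n$ is reached. An open path from it to $q^0$ visits every intermediate time, so $|K|\ge n$. Now (6) gives
$$P(X_q=0)\le o(1)+\exp(-\eta^{\lambda-\lambda'})\to0.\qquad\square$$

**Example 3.** The traders form a triangle $H\to A\to B\to H$ and a cycle $H\leftrightarrow Y$, with all costs 1 and $\lambda=5/2$. The two cycles share no arc. Under $H<A<B<Y$ their lags are 1 and 1, so $M=2$ and selling is rare. Under $H<B<A<Y$ their lags are 2 and 1, so $M=3$ and selling is almost constant.

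Poole and Crowley (n.d., Section 4.2) attribute dependence on the ordering to influences of opposite signs. Their Section 6.3 proposes that it requires a node outside a cycle with two parents on that cycle. This example shows that neither is needed: every influence is positive, and the only node with two parents lies on both cycles.

### 5.2. All or Nothing

**Proposition 6.** *Let $G$ be strongly connected, and let $\sigma$ and $\tau$ be orderings.*

*(a) If their profiles are equal, they are $\{q\}$-equivalent for every $q$. Every variable then has the same marginal under both, for all domains and mechanisms.*

*(b) If their profiles differ, then for every $\epsilon>0$ there are noisy-OR mechanisms such that all variables are true with probability above $1-\epsilon$ under one ordering, and all are false with probability above $1-\epsilon$ under the other.*

*Proof.* (a) Close two walks in $G$ with common endpoints by the same return walk. Closed walks decompose into cycles, so their $\tau$-lags are $g_\tau/g_\sigma$ times their $\sigma$-lags. The two walks therefore have equal lags under $\sigma$ exactly when they do under $\tau$. Appending the arc $q\to r$ changes nothing. Now apply Proposition 1.

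(b) Without loss of generality, $\ell_\sigma(C)+1\le\ell_\tau(C)$ for some cycle $C$. Give the arcs of $C$ cost 1, and all other arcs cost $1/(3|V||E|)$. Taking $y_C=1$ in (4) gives $M_\tau\ge\ell_\tau(C)$. Every other cycle uses an arc outside $C$ and has lag at most $|V|$, so $M_\sigma\le\ell_\sigma(C)+1/3$. Take $\lambda=\ell_\sigma(C)+1/2$, and apply Proposition 5 with a union bound over the variables. □

Boolean mechanisms can be simulated on any domains by splitting each domain into two blocks. So, for any domains, two orderings agree on $\{q\}$ exactly when their profiles are equal. By the argument of Proposition 2, for almost every choice of known mechanisms, the marginal of any one variable determines the entire profile.

### 5.3. Symmetric Networks

Call $G$ **symmetric** if it comes from a connected undirected graph $\Gamma$ by replacing each edge with two opposite arcs. An ordering orients each edge of $\Gamma$ along its arc of lag 0. This identifies the possible lag functions with the acyclic orientations of $\Gamma$.

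**Proposition 7.** *Let $G$ be symmetric.*

*(a) For any domains and any query $Q$, two orderings agree on $Q$ if and only if they are $Q$-equivalent.*

*(b) The number of classes is the number of acyclic orientations of $\Gamma$ whose sinks all lie in $Q$. For almost all mechanisms, this is the number of distinct distributions $P_\sigma(X_Q)$.*

*(c) For each $\sigma$ there are noisy-OR mechanisms under which, with probability arbitrarily close to 1, all variables are false under $\sigma$ and all are true under every ordering with a different profile.*

*Proof.* Cycles with two arcs have lag 1, so $g_\sigma=1$ for every ordering.

(a) Suppose $\sigma$ and $\tau$ agree on $Q$. By Proposition 6 their cycle lags are equal. As $G$ is strongly connected, there is then a function $\phi:V\to\mathbb Z$ with
$$d_\tau(u\to v)=d_\sigma(u\to v)+\phi(v)-\phi(u).\tag{9}$$

Suppose $\phi(q')>\phi(q)$ for some $q,q'\in Q$. Take a path $p$ from $q$ to $q'$, and put $k=d_\sigma(p)<d_\tau(p)$. Let one walk follow $p$ and then enter $r$. Let another go $k$ times back and forth along the first edge of $p$, and then enter $r$ from $q$. This pair is balanced under $\sigma$.

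Consider any parallel pair with the same endpoints and total arc counts. Its total $\tau$-lag is $d_\tau(p)+k$. The walk that enters $r$ from $q'$ must use every arc of $p$, so its $\tau$-lag exceeds $k$, while that of the other walk is at most $k$. This contradicts Lemma 1(a).

So we may take $\phi=0$ on $Q$. Putting $\phi(r)=0$ extends (9) to $G_Q$, which implies $Q$-equivalence. The converse is Proposition 1.

(b) Let $\delta_\sigma(u)$ be the least lag of a walk from $u$ to $Q$, and put
$$d^*(u\to v)=d_\sigma(u\to v)+\delta_\sigma(v)-\delta_\sigma(u).$$
These are nonnegative integers, they sum to 1 on opposite arcs, and they give every cycle positive lag. So $d^*$ is the lag function of an acyclic orientation. It is $Q$-equivalent to $\sigma$, since $\delta_\sigma=0$ on $Q$. Every node has a walk to $Q$ of $d^*$-lag zero, so all sinks lie in $Q$.

Conversely, an acyclic orientation with all sinks in $Q$ has $\delta=0$ everywhere. For equivalent orderings, (9) with $\phi=0$ on $Q$ gives $\delta_\tau=\delta_\sigma-\phi$. Two such orientations in one class therefore have $\phi=0$ and coincide. The claim about almost all mechanisms follows as in Proposition 2.

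(c) Give cost 1 to the arcs of $\sigma$-lag 1, and cost 2 to the others. Consider (5) for an ordering $\tau$. On each edge, the two adjusted lags are integers $a$ and $1-a$, where $a$ belongs to the arc of cost 1. The edge contributes $a_++2(1-a)_+$, which is 1 if $a=1$ and at least 2 otherwise.

If $\Gamma$ has $m$ edges, it follows that $M_\sigma=m$. Adjusting by $\psi$ preserves cycle lags, so $M_\tau\ge m+1$ whenever $\tau$ has a different profile. Apply Proposition 5 with $\lambda=m+1/2$. □

The acyclic orientations of a connected graph with a prescribed unique sink are counted by the Tutte polynomial value $T_\Gamma(1,0)$ (Greene and Zaslavsky, 1983). As the ordering varies, the marginal of one variable therefore generically takes $n-1$ values on a ring of $n$ variables, and $(n-1)!$ values on a complete graph.

## 6. Queries That No Ordering Affects

We return to arbitrary graphs and ask when the ordering can be left unspecified. Here the answer does not depend on the domains.

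**Proposition 8.** *For any domains, all orderings agree on $Q$ if and only if both of the following hold in $G_Q$:*

1. *there is at most one path from any node to any other;*
2. *no cycle with three or more arcs is joined to a different cycle by a path, in either direction and possibly of length zero.*

*Proof.* We first note two consequences of condition 1. Distinct cycles share at most one node, since two shared nodes would force both halves of the cycles to coincide. In particular, they share no arc. Also, by erasing loops, a walk consists of the unique path between its endpoints together with some cycles. Each of these cycles lies in a strongly connected component that meets the path.

Suppose both conditions hold, and take a parallel pair. Any two cycles occurring in its walks are joined by a path. So either all these cycles have two arcs, and hence lag 1, or just one cycle occurs. In both cases the pair is balanced exactly when its walks contain the same number of cycles, counted with multiplicity. This does not depend on the ordering, so Proposition 1 applies.

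Suppose condition 1 fails. Then there are distinct, internally disjoint paths $p,p'$ with common endpoints. One of them, say $p$, has an interior node $a$. Choose $\sigma$ to give both paths lag 0, and obtain $\tau$ by moving $a$ to the front. Under $\tau$ their lags are 1 and 0. The only parallel pairs with these total arc counts are $(p,p')$ and $(p',p)$. By Lemma 1(a), the orderings do not agree.

Finally, suppose condition 1 holds and condition 2 fails. Let a path $p$ join a cycle $C$ with at least three arcs and a different cycle $C'$. Form one walk from $p$ and $C$, and another from $p$ and $C'$. In any parallel pair with the same endpoints and total arc counts, each walk contains $p$, and each of the two cycles belongs to one walk. Such a pair can be balanced only if $C$ and $C'$ have equal lags.

Choose $\sigma$ by listing each of these cycles in its own direction, starting with their shared node if there is one. Both have lag 1, so our pair is balanced. Obtain $\tau$ by exchanging the last two nodes of $C$. The lags become 2 and 1, and Lemma 1(a) again shows that the orderings do not agree. □

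In a strongly connected network, condition 2 leaves two possibilities. Either there is a single cycle, or every cycle has two arcs. So the marginal of a variable is independent of the ordering, for all mechanisms, exactly when the network is a directed cycle or a tree with every edge doubled. The doubly linked chain in the evaluation of Poole and Crowley (n.d.) is of the second kind.

## 7. Relation to Work on Update Schedules

### 7.1. Incompatible Conditionals

The chain studied here is also the ordered pseudo-Gibbs sampler of a dependency network (Heckerman et al., 2000). Chen and Ip (2015) and Kuo and Wang (2019) study the different equilibria that its scan orders produce from given conditionals. Our question instead fixes the graph and the query, and ranges over all mechanisms.

Baier et al. (2023) unroll a cyclic Bayesian network along a cutset, and note that the choice of cutset influences the result. The proofs of Propositions 1–6 use only that lags are 0 or 1 and that cycles have positive lag. They therefore cover simultaneous updates, and also the unrolling that gives lag 1 to the arcs entering a cutset. In a strongly connected network, two cutsets always give the same single-variable marginals exactly when their numbers of nodes on the cycles are proportional.

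### 7.2. Deterministic Networks

The closest structural results concern deterministic systems. Aracena et al. (2009) show that schedules with the same lag function define the same dynamics, and Goles and Noual (2012) study the effect of schedules on noiseless OR networks.

Macauley and Mortveit (2009) show that cyclic shifts of the ordering preserve the structure of periodic orbits. They obtain $T_\Gamma(1,0)$ as an upper bound on the number of such structures, with uniquely sourced orientations as representatives. The description of these classes by cycle counts goes back to Pretzel (1986). Proposition 7 extends their representatives to arbitrary queries, and shows that for equilibrium marginals the count is exact, even with Boolean variables.

Equation (9) is a retiming, and Example 1 a slowdown, in the sense used for synchronous circuits (Leiserson and Saxe, 1991). Proposition 1 is a stochastic form of the principle that such transformations preserve a computation.

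### 7.3. What Is New Here

The transformations above give sufficient conditions for two schedules to behave alike. Our main contributions are the converse for equilibrium queries, the sharp domain size at which it holds, and the amplification of every difference of profile.

Several tools are borrowed. The variance identity in Lemma 1 is a form of the path rule of Wright (1934), and balanced pairs are close relatives of the equitreks that Recke et al. (2026) use for linear autoregressions. The tables in Proposition 4 resemble the views used in anonymous networks (Yamashita and Kameda, 1996). The duality between (4) and (5) is a case of the max-throughput min-cut theorem of Orlin (1983). Equation (6) is the usual duality of oriented percolation (Durrett, 1984).

## 8. Conclusion

To answer a query, a modeller needs to specify only which parallel walks have equal lag. With three or more values per variable, nothing less will do. For a marginal in a strongly connected network, this information is the ratios of the cycle lags, and any error in these ratios can reverse the prediction of a Boolean model with only positive influences.

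When Boolean variables are present, we have characterized agreement for single variables of strongly connected networks and for all queries in symmetric networks. We have also characterized, in every network, the queries on which all orderings agree. We have not classified the remaining Boolean coincidences between particular pairs of orderings, of which Example 2 is an instance.

## References

Aracena, J., Goles, E., Moreira, A., Salinas, L., 2009. On the robustness of update schedules in Boolean networks. Biosystems 97, 1–8.

Baier, C., Dubslaff, C., Hermanns, H., Käfer, N., 2023. On the foundations of cycles in Bayesian networks. arXiv:2301.08608.

Chen, S.-H., Ip, E. H., 2015. Behaviour of the Gibbs sampler when conditional distributions are potentially incompatible. Journal of Statistical Computation and Simulation 85.

Durrett, R., 1984. Oriented percolation in two dimensions. Annals of Probability 12, 999–1040.

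Goles, E., Noual, M., 2012. Disjunctive networks and update schedules. Advances in Applied Mathematics 48, 646–662.

Greene, C., Zaslavsky, T., 1983. On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs. Transactions of the AMS 280, 97–126.

Heckerman, D., Chickering, D. M., Meek, C., Rounthwaite, R., Kadie, C., 2000. Dependency networks for inference, collaborative filtering, and data visualization. JMLR 1, 49–75.

Kuo, K.-L., Wang, Y. J., 2019. Pseudo-Gibbs sampler for discrete conditional distributions. Annals of the Institute of Statistical Mathematics 71, 93–105.

Leiserson, C. E., Saxe, J. B., 1991. Retiming synchronous circuitry. Algorithmica 6, 5–35.

Macauley, M., Mortveit, H. S., 2009. Cycle equivalence of graph dynamical systems. Nonlinearity 22, 421–436. arXiv:0802.4412.

Orlin, J. B., 1983. Maximum-throughput dynamic network flows. Mathematical Programming 27, 214–231.

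Poole, D., Crowley, M., n.d. Cyclic causal models: Markov chain equilibrium semantics and factored inference. Manuscript, University of British Columbia.

Poole, D., Crowley, M., 2013. Cyclic causal models with discrete variables: Markov chain equilibrium semantics and sample ordering. In: IJCAI. pp. 1060–1068.

Pretzel, O., 1986. On reorienting graphs by pushing down maximal vertices. Order 3, 135–153.

Propp, J. G., Wilson, D. B., 1996. Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Structures and Algorithms 9, 223–252.

Recke, C. O., Lumpp, S., Kushnerchuk, N., Oldekop, J., Li, J., Coons, J. I., Robeva, E., 2026. Identifiability in graphical discrete Lyapunov models. arXiv:2601.21818.

Strotz, R. H., Wold, H. O. A., 1960. Recursive vs. nonrecursive systems: An attempt at synthesis. Econometrica 28 (2).

Wright, S., 1934. The method of path coefficients. Annals of Mathematical Statistics 5, 161–215.

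Yamashita, M., Kameda, T., 1996. Computing on anonymous networks: Part I, characterizing the solvable cases. IEEE Transactions on Parallel and Distributed Systems 7, 69–89.
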